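\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\hx}{\hat{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Disturbance Attenuation Regulator with Output Feedback:\\ Signal Bound Finite Horizon Solution}
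\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper solves the finite horizon, discrete time signal bound disturbance attenuation regulator (SiDAR) with partial and noisy measurements. The system is linear and may be time varying, the cost is convex quadratic with a positive definite control weight, the controls are unconstrained, and the process and measurement disturbances share one energy budget. Mannini and Rawlings treated state feedback under a range inclusion condition on the disturbance matrix. We remove that condition, together with stabilizability, detectability, and nondegeneracy, and we allow any linear sensor. For every initial state, the optimal cost over all causal policies, linear or not, is the minimum of a convex function of one multiplier. The sensors affect only the left endpoint of its domain. A linear controller with the order of the plant attains this cost, even at the endpoint, where the Riccati recursion can be singular. The optimal cost after any admissible measurement history is the value of a concave quadratic maximization, which yields a time consistent policy.

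We also prove a converse. When several controllers act at once on separate linear measurements of the disturbance, the multiplier reduction is exact for all problem data if and only if the nullspaces of the measurements are totally ordered by inclusion.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The signal bound disturbance attenuation regulator (SiDAR) is a game in which a controller minimizes a quadratic cost and a disturbance of bounded total energy maximizes it. From the origin, this is the problem of $H_\infty$ control. From any other state, the answer depends on the size of the state relative to the disturbance budget. The problem dates from the early 1960s, and its history is recounted in \cite{MRa}.

Bertsekas and Rhodes \cite{BR} gave a dynamic programming formulation of minmax control with imperfect measurements. Didinsky and Ba\c{s}ar \cite{DB} studied a hard energy bound with a nonzero initial state, beginning with open-loop control and passing to richer information structures. They found two regions of initial states, with a pure saddle point in one and a mixed saddle point in the other. Mannini and Rawlings \cite[Proposition~7]{MRa} recently gave a direct recursive solution for state feedback, consisting of a Riccati recursion and a scalar convex optimization. They assume stabilizability, detectability, $G'P_fG\ne0$, and $\cR(G)\subseteq\cR(B)$. The last condition confines the disturbance to actuated directions, and they leave its removal open.

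Output feedback is well understood for several neighboring problems. When the disturbance energy is penalized at a fixed price, the solution is given by two Riccati recursions and a certainty equivalence principle \cite{Wh,BB}. For the induced norm, the optimal level follows from Arveson's distance formula \cite{Ar,FF}, and an uncertain initial state centered at the origin can be included \cite{KNP}. With bounded disturbances, one can optimize over affine policies by convex programming \cite{BBN,DSZ}, but this does not decide whether a nonlinear policy does better. Nyl\"of et al.\ \cite{NKLF} prove that affine output feedback is optimal for the expected cost over a Wasserstein ball about a nondegenerate elliptical distribution. Their adversary is constrained on average, whereas the SiDAR budget holds on every path. Proposition~\ref{prop:team} below shows that this distinction can change the answer.

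To our knowledge, the SiDAR has not been solved with noisy measurements and an arbitrary initial state. In that setting the controller knows neither the state, nor the remaining budget, nor the cost already incurred. We extend the solution of \cite[Proposition~7]{MRa} to this setting. For unconstrained controls, a positive definite control weight, and one shared budget, we obtain:
\begin{itemize}
\item the exact optimal cost and an optimal policy after every admissible history, with a worst case disturbance distribution on at most two points (Proposition~\ref{prop:history})
\item a scalar convex optimization for the optimal cost, and an optimal linear controller with the order of the plant, with no rank, range, stabilizability, or detectability condition (Proposition~\ref{prop:main}, the main result)
\item a converse for controllers that act at once on separate linear measurements: the multiplier reduction is exact for all data precisely when their information is totally ordered (Proposition~\ref{prop:team}).
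\end{itemize}
Several ingredients are borrowed. The feasibility bound is Arveson's expression, and the upper bound is a certainty equivalence argument in the spirit of \cite{Wh,BB} and of Parrott's one-step extension \cite{Pa}. The Riccati formulas for a fixed multiplier are classical, and we derive them only to cover singular measurements. The lower bound combines the mixed disturbances of \cite{DB} with the chord construction used in the hard case of the trust region problem \cite{MS}. We claim no priority for the two solution regions, or for the optimal cost under exact state information.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:solution} solves it. Section~\ref{sec:regions} treats the solution regions, sensor selection, and the converse. Section~\ref{sec:example} works out an example and Section~\ref{sec:summary} concludes. The longer proofs are in the appendix.

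\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The transpose, pseudoinverse, range, and nullspace of $M$ are $M'$, $M^\dagger$, $\cR(M)$, and $\cN(M)$. A bold letter is a sequence stacked into a vector, as in $\bw=(w_0,\dots,w_{N-1})$. Its parts before stage $k$ and from stage $k$ onward are $\bw_{<k}$ and $\bw_{\ge k}$. Expectation is denoted by $\E$.

\section{SiDAR Set Up}
\label{sec:setup}

The system and its measurement are
\begin{equation}
x_{k+1}=Ax_k+Bu_k+Gw_k \qquad y_k=Cx_k+Hw_k \qquad k=0,\dots,N-1
\label{eq:system}
\end{equation}
with $x_k\in\bbR^n$, $u_k\in\bbR^m$, $w_k\in\bbR^q$, $y_k\in\bbR^p$, and $x_0$ known. For a budget $\alpha>0$, let $\bbW:=\{\bw : |\bw|^2\le\alpha\}$. The cost is
\[
V(x_0,\bu,\bw):=\frac12\sum_{k=0}^{N-1}\big(x_k'Qx_k+u_k'Ru_k\big)+\frac12x_N'P_fx_N
\]
with $Q\succeq0$, $R\succ0$, and $P_f\succeq0$. These are the only standing hypotheses. The matrices $A,B,G,C,H,Q,R$ may depend on $k$, and we suppress that index.

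The \emph{history} at stage $k$ is $h_k:=(u_0,y_0,\dots,u_{k-1},y_{k-1})$. A \emph{policy} $\mu$ is any sequence of maps $u_k=\mu_k(h_k)$. No regularity is required, and the maps may depend on $x_0$ and $\alpha$. The output feedback SiDAR is
\begin{equation}
V^*(x_0):=\frac1\alpha\,\inf_\mu\,\sup_{\bw\in\bbW}V(x_0,\bu,\bw)
\label{eq:sidar}
\end{equation}

\begin{remark}[Scope]
State feedback is the case $C=A$, $H=G$, in which $y_k=x_{k+1}-Bu_k$. A noisy linear reading of $x_{k+1}$, available to $u_{k+1}$, also has the form \eqref{eq:system} once the known effect of $u_k$ is subtracted. Delays are covered by enlarging the state. An uncertain initial state whose deviation from $x_0$ is charged to the budget is covered by adding a first stage with $A=I$, $B=0$, and $Q=0$.
\end{remark}

\begin{remark}[Normalization]
The objective in \cite{MRa} is displayed as $V/|\bw|^2$, but the Bellman recursion and the solution there use $V/\alpha$. We use $V/\alpha$ as well. The literal ratio is unbounded near $\bw=0$ whenever $x_0'Qx_0>0$.
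\end{remark}

\subsection{Dynamic Programming}

Let $\cW(h_k)$ be the set of all $\bw\in\bbR^{Nq}$ that produce the outputs in $h_k$ under the controls in $h_k$. Let $\cN_k$ be the subspace of sequences that give $y_0=\dots=y_{k-1}=0$ when $x_0=0$ and $\bu=0$. Then $\bbR^{Nq}=\cN_0\supseteq\cN_1\supseteq\cdots$, and $\cN_k$ contains every sequence that vanishes before stage $k$. A nonempty $\cW(h_k)$ is a translate of $\cN_k$.

Call $h_k$ \emph{admissible} if $\cW(h_k)\cap\bbW\ne\emptyset$. The value of an admissible history is
\[
V_k^*(h_k):=\frac1\alpha\,\inf_{\mu_k,\dots,\mu_{N-1}}\ \sup_{\bw\in\cW(h_k)\cap\bbW}V(x_0,\bu,\bw)
\]
so that $V_0^*=V^*(x_0)$. The past stage costs are kept in this definition because they are still uncertain at stage $k$.

Stacking the vectors $Q^{1/2}x_k$, $R^{1/2}u_k$, and $P_f^{1/2}x_N$ gives matrices $\cA$, $\cB=[\cB_0\ \cdots\ \cB_{N-1}]$, and $\cG$ with
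\[
2V(x_0,\bu,\bw)=|\cA x_0+\cB\bu+\cG\bw|^2
\]
Let $\cP_k$ be the orthogonal projector onto $\cR([\cB_k\ \cdots\ \cB_{N-1}])^\perp$, and let $\cP_N:=I$. Given $u_0,\dots,u_{k-1}$, define
\begin{equation}
c_k(\bw):=\min_{\bu_{\ge k}}2V(x_0,\bu,\bw)=\Big|\cP_k\Big(\cA x_0+\sum_{i<k}\cB_iu_i+\cG\bw\Big)\Big|^2
\label{eq:ck}
\end{equation}
This is a linear quadratic problem with a known disturbance, and $c_N=2V$. For $k<N$ its minimizer is unique because $R\succ0$. We write $\kappa_k(\bw)$ for the first control of that minimizer.

Finally, for $k=0,\dots,N-1$, define
\begin{equation}
\gamma_k:=\max_{\bv\in\cN_k,\ |\bv|=1}|\cP_{k+1}\cG\bv|^2
\qquad\qquad
\lambda_{k+1}:=\max_{k\le j\le N-1}\gamma_j
\label{eq:bounds}
\end{equation}
Thus $\gamma_k$ is the largest gain of a disturbance that is still undetected when $u_k$ is chosen, even if all later controls know it exactly. The \emph{feasibility bounds} $\lambda_1\ge\dots\ge\lambda_N\ge0$ do not depend on $x_0$, $\alpha$, or the history.

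\section{SiDAR Solution}
\label{sec:solution}

\subsection{Stagewise Solution}

Proposition~\ref{prop:history} evaluates every stage of the dynamic program. The controller plans against a single disturbance sequence, and the energy that this sequence leaves unused is charged at the rate $\lambda_{k+1}$.

\begin{proposition}[SiDAR after an arbitrary history]
\label{prop:history}
Let $0\le k\le N-1$ and let $h_k$ be admissible. Consider
\begin{equation}
U_k(h_k):=\max_{\bw\in\cW(h_k)\cap\bbW}\ c_k(\bw)+\lambda_{k+1}\big(\alpha-|\bw|^2\big)
\label{eq:program}
\end{equation}
The objective is concave on $\cW(h_k)$, and
\begin{enumerate}
\item The optimal cost is $V_k^*(h_k)=U_k(h_k)/(2\alpha)$.
\item This cost is attained by the policy that, at each stage $j\ge k$, takes any maximizer $\hw$ of the stage $j$ problem \eqref{eq:program} and applies $u_j=\kappa_j(\hw)$.
\item There is a probability distribution on at most two points of $\cW(h_k)\cap\bbW$ under which every policy has $\E V/\alpha\ge V_k^*(h_k)$. Hence randomizing the policy cannot lower the worst case expected cost.
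\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Under the stated policy, $c_{j+1}$ and $c_j$ have the same value and gradient at $\hw$. Concavity then shows that $U_j$ cannot increase with $j$. For the lower bound, draw a chord of $\bbW$ through $\hw$ in a direction that attains $\lambda_{k+1}=\gamma_j$. Its endpoints cannot be told apart until $u_j$ has been chosen, and mixing them with mean $\hw$ forces the cost \eqref{eq:program}. Details are in Section~\ref{sec:proofs}.

\subsection{Finite Horizon Solution}

We next replace the stacked matrices by recursions of dimension $n$. Fix $\lambda>0$. The backward recursion is that of \cite{MRa}. It starts from $\Pi_N=P_f$ and reads
\begin{equation}
\begin{gathered}
M_k:=\begin{bmatrix}B'\Pi_{k+1}B+R & B'\Pi_{k+1}G\\ G'\Pi_{k+1}B & G'\Pi_{k+1}G-\lambda I\end{bmatrix}
\qquad
d_k:=\begin{bmatrix}B'\\G'\end{bmatrix}\Pi_{k+1}A\\
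\Pi_k:=Q+A'\Pi_{k+1}A-d_k'M_k^{-1}d_k
\qquad
K_k:=-\begin{bmatrix}I&0\end{bmatrix}M_k^{-1}d_k
\end{gathered}
\label{eq:backward}
\end{equation}
The forward recursion starts from $\Sigma_0=0$ and $\hx_0=x_0$ and reads
\begin{equation}
\begin{aligned}
\Theta_k&:=(I-\Sigma_kQ/\lambda)^{-1}\qquad S_k:=\Theta_k\Sigma_k\\
F_k&:=(AS_kC'+GH')(CS_kC'+HH')^\dagger\\
\Sigma_{k+1}&:=AS_kA'+GG'-F_k(AS_kC'+GH')'\\
\hx_{k+1}&:=A\Theta_k\hx_k+Bu_k+F_k(y_k-C\Theta_k\hx_k)
\end{aligned}
\label{eq:forward}
\end{equation}
We call the recursions \emph{regular} at $\lambda$ if $\lambda>|G'\Pi_{k+1}G|$ at every backward step and $\lambda>|\Sigma_k^{1/2}Q\Sigma_k^{1/2}|$ at every forward step. The appendix shows that the inverses then exist and that $\Pi_k,\Sigma_k\succeq0$. In that case set
\[
\Omega_k:=\begin{bmatrix}Q^{1/2}\Sigma_k^{1/2}&0\\ \Pi_{k+1}^{1/2}A\Sigma_k^{1/2}&\Pi_{k+1}^{1/2}G\end{bmatrix}
\]

Proposition~\ref{prop:riccati} relates these recursions to \eqref{eq:ck} and \eqref{eq:bounds}. It is a version of the fixed multiplier theory of \cite{Wh,BB} without rank conditions.

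\begin{proposition}[Riccati recursions]
\label{prop:riccati}
Let $\lambda>0$.
\begin{enumerate}
\item We have $\lambda>\lambda_1$ if and only if the recursions are regular at $\lambda$ and $\lambda>|\Omega_k|^2$ for $k=0,\dots,N-1$.
\item If $\lambda>\lambda_1$, then $\max_{\bw\in\bbR^{Nq}}[c_0(\bw)-\lambda|\bw|^2]=x_0'\Pi_0(\lambda)x_0$.
\item If $\lambda>\lambda_1$, $k<N$, and $\cW(h_k)\ne\emptyset$, then $c_k(\bw)-\lambda|\bw|^2$ has a unique maximizer $\hw$ on $\cW(h_k)$. The control $u_k=\kappa_k(\hw)$ is
\begin{equation}
u_k=K_k(I-\Sigma_k\Pi_k/\lambda)^{-1}\hx_k
\label{eq:control}
\end{equation}
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} The backward recursion eliminates the future variables, and the forward recursion parametrizes the past disturbances consistent with $h_k$. What remains of the inequality $\lambda>\gamma_k$ is $\lambda>|\Omega_k|^2$. Details are in Section~\ref{sec:proofs}.

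\medskip
Proposition~\ref{prop:main} is the main result. The matrix $\Pi_0$ does not involve $C$ or $H$, so the sensors enter the optimal cost only through the number $\lambda_1$.

\begin{proposition}[Finite horizon output feedback SiDAR]
\label{prop:main}
Let $x_0\in\bbR^n$ and $\alpha>0$. Define
\[
L(\lambda):=\frac12\left(\frac{x_0}{\sqrt\alpha}\right)'\Pi_0(\lambda)\left(\frac{x_0}{\sqrt\alpha}\right)+\frac\lambda2
\qquad\text{for }\lambda>\lambda_1
\]
and $L(\lambda_1):=\lim_{\lambda\downarrow\lambda_1}L(\lambda)$, which exists in $\bbR\cup\{+\infty\}$. Then
\begin{enumerate}
\item The function $L$ is convex on $[\lambda_1,\infty)$ and has a unique minimizer $\lambda^*$. The optimal cost of \eqref{eq:sidar} over all policies is
\begin{equation}
V^*(x_0)=\min_{\lambda\ge\lambda_1}L(\lambda)
\label{eq:scalar}
\end{equation}
\item If $\lambda^*>\lambda_1$, the controller \eqref{eq:forward}, \eqref{eq:control} with $\lambda=\lambda^*$ is optimal.
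\item In every case, including $\lambda^*=\lambda_1$, there is an optimal controller of the form
\begin{equation}
\hx_0=x_0\qquad u_k=\hat K_k\hx_k\qquad \hx_{k+1}=\hat A_k\hx_k+\hat F_ky_k\qquad \hx_k\in\bbR^n
\label{eq:ordern}
\end{equation}
whose matrices depend on $x_0$ and $\alpha$ only through $\lambda^*$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Problem \eqref{eq:scalar} is the dual of the concave problem \eqref{eq:program} at $k=0$. Repeating the upper bound argument with the multiplier held at $\lambda^*$ gives an optimal policy. Under this policy the past cost less the disturbance penalty stays bounded above, even if $\lambda^*=\lambda_1$. The state produced by one of its maximizers is all that the controller has to store. Details are in Section~\ref{sec:proofs}.

\begin{remark}[State feedback]
For $C=A$ and $H=G$, recursion \eqref{eq:forward} gives $\Sigma_k=0$ and $\hx_k=x_k$. The feasibility test becomes $\lambda>|G'\Pi_{k+1}G|$, and \eqref{eq:control} becomes $u_k=K_kx_k$. This recovers the cost and control of \cite[Proposition~7]{MRa} without Assumptions 1--3 there. Item~3 covers the case in which $M_k(\lambda_1)$ is singular. We do not retain the assertion in \cite{MRa} that $\Pi_k$ is nonincreasing in $k$, because it needs a condition on $P_f$. For example, $A=0$, $B=G=Q=R=1$, and $P_f=2$ give $\Pi_{N-1}=1<\Pi_N$.
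\end{remark}

\subsection{Optimal Policy and Implementation}

Two optimal policies are now available. The linear controller \eqref{eq:ordern} is computed once from $x_0$ and $\alpha$, and it guarantees $V^*(x_0)$ without online optimization. The policy of Proposition~\ref{prop:history} has the same guarantee and is also optimal after every admissible history, so it profits from disturbances that are not worst case. It is the output feedback counterpart of the shrinking horizon policy of \cite{MRa}.

\begin{remark}[Computation]
The bound $\lambda_1$ can be found by bisection on the test of Proposition~\ref{prop:riccati}. Each test, and each evaluation of $L$, takes $O(N)$ matrix operations whose size does not depend on $N$. When $\lambda^*=\lambda_1$, our construction of \eqref{eq:ordern} uses pseudoinverses of stacked matrices. These can be avoided at an arbitrarily small loss. By \eqref{eq:derivative} and \eqref{eq:dissipation} below, the controller \eqref{eq:control} with any $\lambda>\lambda^*$ guarantees $V/\alpha\le L(\lambda)\le V^*(x_0)+(\lambda-\lambda^*)/2$.
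\end{remark}

\section{Solution Regions and Properties}
\label{sec:regions}

\subsection{Solution Regions}

We keep the names of the regions used in \cite{MRa}.

\begin{definition}[Solution regions]
The region $\cX_L(\alpha)$ consists of the states $x_0$ with $\lambda^*=\lambda_1$, and $\cX_{NL}(\alpha)$ is its complement.
\end{definition}

Set $\Gamma:=\cG'\cP_0\cG$ and $D:=\cG'\cP_0\cA$, so that
\begin{equation}
c_0(\bw)=c_0(0)+2\bw'Dx_0+\bw'\Gamma\bw \qquad\qquad |\Gamma|\le\gamma_0\le\lambda_1
\label{eq:c0}
\end{equation}
For $\lambda\ge\lambda_1$, let $\bz^*(\lambda):=(\lambda I-\Gamma)^\dagger Dx_0$. Proposition~\ref{prop:regions} describes both regions in these terms.

\begin{proposition}[Regions $\cX_L(\alpha)$ and $\cX_{NL}(\alpha)$]
\label{prop:regions}
We have
\[
\cX_L(\alpha)=\big\{x_0 : Dx_0\in\cR(\lambda_1I-\Gamma),\ \ |(\lambda_1I-\Gamma)^\dagger Dx_0|^2\le\alpha\big\}
\]
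One set of matrices in \eqref{eq:ordern} is optimal for all $\alpha>0$ and all $x_0\in\cX_L(\alpha)$. For $x_0\in\cX_{NL}(\alpha)$,
\[
V^*(x_0)=\frac1\alpha\max_{\bw\in\bbW}\min_{\bu}V(x_0,\bu,\bw)
\]
so that even advance knowledge of the disturbance would not lower the worst case cost.
\end{proposition}

\begin{proof}
The description of $\cX_L(\alpha)$ is case (a) in the proof of Proposition~\ref{prop:main}. The second claim follows from item~3 of that proposition. On $\cX_{NL}(\alpha)$, case (b) gives $|\bz^*(\lambda^*)|^2=\alpha$ and $2\alpha V^*(x_0)=c_0(\bz^*(\lambda^*))\le\max_{\bbW}c_0$. The reverse inequality follows from \eqref{eq:program}.
\end{proof}

Thus $\cX_L(\alpha)$ is a possibly unbounded ellipsoid inside a subspace, and that subspace is all of $\bbR^n$ if $\lambda_1>|\Gamma|$. The subspace condition allows the collapse $\cX_L=\{0\}$ that was observed numerically in \cite[Section~5.1]{MRb} for a system without range inclusion.

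\subsection{Sensor Selection}

By \eqref{eq:scalar}, sensors that minimize $\lambda_1$ are optimal for all initial states and budgets at once. Corollary~\ref{cor:sensors} shows that choosing them online brings no further gain. It parallels the classical fact that adaption does not help in linear recovery problems \cite{TWW}.

\begin{corollary}[Adaptive sensors]
\label{cor:sensors}
Let $\mathcal S$ be a nonempty finite set of sensor schedules $(C_k,H_k)_{k=0}^{N-1}$. Allow a deterministic policy to choose $(C_k,H_k)$ as a function of $h_k$, provided the resulting schedule lies in $\mathcal S$. For all $x_0$ and $\alpha$, the optimal cost is attained with any fixed schedule that minimizes $\lambda_1$ over $\mathcal S$.
\end{corollary}

\begin{proof}
Let $\hw$ and $U_0$ be a maximizer and the value of \eqref{eq:program} at $k=0$ for a minimizing schedule. Take any adaptive policy. If $|\hw|^2=\alpha$, then $\hw$ forces $2V\ge c_0(\hw)=U_0$. Otherwise, run the policy against $\hw$ and record the schedule it selects. For that schedule, choose $j$ and a unit vector $\bv\in\cN_j$ that attain its bound $\lambda_1$. By induction on the stage, the run against any $\hw+\theta\bv$ has the same sensors, outputs, and controls as the recorded run until $u_j$ has been chosen. The recorded bound is at least the minimal one, so Lemma~\ref{lem:two} gives a disturbance in $\bbW$ with $2V\ge U_0$.
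\end{proof}

\subsection{Several Controllers}

A single controller never loses information, so its subspaces $\cN_k$ are nested. We now show that nesting is exactly what the multiplier reduction needs. Consider $s$ controllers with scalar controls and the one-stage problem
\begin{equation}
x_1=x_0+\sum_{i=1}^sB_iu^i+Gw\qquad u^i=\mu^i(H_iw)\qquad 2V=|x_1|^2+\sum_{i=1}^s|u^i|^2
\label{eq:team}
\end{equation}
where $w\in\bbR^q$. A vector control counts as several controllers with the same sensor. Define
\[
V^*:=\frac1\alpha\inf_\mu\sup_{|w|^2\le\alpha}V
\qquad\qquad
V^{\rm mult}:=\frac1\alpha\inf_{\lambda\ge0}\inf_\mu\sup_{w\in\bbR^q}\Big[V+\frac\lambda2\big(\alpha-|w|^2\big)\Big]
\]
and let $V^{\rm aff}$ be defined like $V^*$ with affine maps $\mu^i$ only.

\begin{proposition}[Exactness of the multiplier reduction]
\label{prop:team}
Fix $H_1,\dots,H_s$.
\begin{enumerate}
\item If the subspaces $\cN(H_i)$ are totally ordered by inclusion, then $V^*=V^{\rm mult}=V^{\rm aff}$ for all $n$, $x_0$, $B_i$, $G$, and $\alpha>0$.
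\item If they are not, there are data with $n=3$, $\alpha=1$, and $x_0\ne0$ for which $V^*<V^{\rm mult}\le V^{\rm aff}$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Item 1 is a case of Proposition~\ref{prop:main}. For item 2, two incomparable sensors determine a plane of disturbances. We construct a cost for which the zero policy is a best response to a four-point distribution in this plane that meets the budget on average. No distribution on the boundary circle has that property, and a separation argument turns this fact into a strictly better nonlinear policy. Details are in Section~\ref{sec:proofs}.

\medskip
By contrast, affine policies are optimal in static quadratic teams with \emph{arbitrary} linear sensors for the Gaussian expected cost \cite{Ra}, and linear ones are optimal for the induced norm \cite{GBR}.

\section{Numerical Example}
\label{sec:example}

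The following example can be checked by hand. Take a scalar state, $N=2$, $\alpha=1$, $Q=0$, $R=P_f=1$, $w_0=(a,b)$, and, for $\sigma\ge0$,
\[
x_1=x_0+a\qquad y_0=x_0+a+\sigma b\qquad x_2=x_1+u_1
\]
Range inclusion fails at stage 0, where $B=0$. We find
\[
\Pi_1=\frac12\qquad \Pi_0(\lambda)=\frac{\lambda}{2\lambda-1}\qquad \gamma_0=\frac12\qquad\gamma_1=\Sigma_1=\frac{\sigma^2}{1+\sigma^2}
\]
If $\sigma\le1$, then $\lambda_1=1/2$ is a pole of $\Pi_0$. In this case $\cX_L(1)=\{0\}$ and $V^*(x_0)=(1+|x_0|)^2/4$, so the measurement noise costs nothing.

If $\sigma=\sqrt3$, then $\lambda_1=3/4$, $\cX_L(1)=[-1/2,1/2]$, and
\[
V^*(x_0)=\begin{cases}3x_0^2/4+3/8 & |x_0|\le1/2\\ (1+|x_0|)^2/4 & |x_0|>1/2\end{cases}
\]
The optimal controller has $u_0=0$ and
\[
\lambda^*=\max\Big\{\frac34,\frac{1+|x_0|}2\Big\}\qquad \hx_1=x_0+\frac{y_0-x_0}4\qquad u_1=-\frac{4\lambda^*}{8\lambda^*-3}\,\hx_1
\]

To check the case $|x_0|\le1/2$, use the orthonormal coordinates $\xi=(a+\sqrt3b)/2$ and $\eta=(\sqrt3a-b)/2$. The control $u_1=-\hx_1$ gives $2V=(x_0+\xi/2)^2+3\eta^2/4$. On the unit disc this has maximum $3x_0^2/2+3/4$, attained at $\xi=x_0$, $\eta=\pm(1-x_0^2)^{1/2}$. These two points produce the same measurement. Mix them so that $\E\eta=\sqrt3x_0$. Then $x_1$ has mean $3x_0$ and variance $3/4-3x_0^2$, so every control has $\E[2V]\ge9x_0^2/2+3/4-3x_0^2$. The two bounds agree.

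\section{Summary}
\label{sec:summary}

With unconstrained controls, $R\succ0$, and one budget for all disturbances, the finite horizon SiDAR reduces to a scalar convex optimization for every linear plant, linear sensor, and initial state. The sensors determine only the lower limit $\lambda_1$ of the multiplier. A linear controller of order $n$ attains the optimal cost, and a concave maximization at each stage gives a policy that remains optimal after every admissible history. For simultaneous controllers with separate linear measurements, the reduction is exact for all data if and only if their information is totally ordered. Separate budgets for process and measurement noise, control constraints, and the infinite horizon are not treated here.

\section{Appendix}

We use two standard facts. A quadratic function that is bounded above on a nonempty affine set attains its supremum there. Also, for every quadratic function $f$ and every $\alpha>0$,
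\begin{equation}
\max_{|w|^2\le\alpha}f(w)=\inf_{\lambda\ge0}\sup_w\big[f(w)+\lambda(\alpha-|w|^2)\big]
\label{eq:slemma}
\end{equation}
See \cite[Appendices A.5 and B.1]{BV}. Identity \eqref{eq:slemma} is needed only for Proposition~\ref{prop:team}.

The first lemma supplies all the upper bounds.

\begin{lemma}[One control step]
\label{lem:step}
Let $k<N$, let $\cC\subseteq\cW(h_k)$ be convex, and let $\lambda\ge\gamma_k$. Suppose $\hw$ maximizes $c_k(\bw)-\lambda|\bw|^2$ over $\cC$, and define $c_{k+1}$ with $u_k=\kappa_k(\hw)$. Then
\[
c_{k+1}(\bw)-\lambda|\bw|^2\le c_k(\hw)-\lambda|\hw|^2\qquad\text{for all }\bw\in\cC
\]
\end{lemma}

\begin{proof}
Put $f:=c_{k+1}-\lambda|\cdot|^2$ and $g:=c_k-\lambda|\cdot|^2$. By \eqref{eq:ck}, $f-g$ is nonnegative on $\bbR^{Nq}$ and vanishes at $\hw$. Hence $f$ and $g$ have the same value and gradient at $\hw$. For $\bw\in\cC$, the vector $\bv:=\bw-\hw$ lies in $\cN_k$, and
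\[
f(\bw)=g(\hw)+\nabla g(\hw)'\bv+\big(|\cP_{k+1}\cG\bv|^2-\lambda|\bv|^2\big)
\]
The second term is nonpositive because $\hw$ maximizes $g$ on the convex set $\cC$. The third is nonpositive because $\lambda\ge\gamma_k$.
\end{proof}

The second lemma supplies the matching lower bounds.

\begin{lemma}[Two disturbances]
\label{lem:two}
Let $k\le j<N$, $|\hw|^2<\alpha$, and $|\bv|=1$. Let $\theta_-<0<\theta_+$ be the roots of $|\hw+\theta\bv|^2=\alpha$, and set
\[
\bw^\pm:=\hw+\theta_\pm\bv\qquad p_+:=\frac{-\theta_-}{\theta_+-\theta_-}\qquad p_-:=1-p_+
\]
Suppose $\bu^+$ and $\bu^-$ agree at stages $0,\dots,j$, and define $c_k$ with their common first $k$ controls. Then
\[
2p_+V(x_0,\bu^+,\bw^+)+2p_-V(x_0,\bu^-,\bw^-)\ge c_k(\hw)+|\cP_{j+1}\cG\bv|^2\big(\alpha-|\hw|^2\big)
\]
\end{lemma}

\begin{proof}
With $\zeta^\pm:=\cA x_0+\cB\bu^\pm+\cG\bw^\pm$, the left side equals
\[
|p_+\zeta^++p_-\zeta^-|^2+p_+p_-|\zeta^+-\zeta^-|^2
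\]
Since $p_+\bw^++p_-\bw^-=\hw$, the first term is at least $c_k(\hw)$. Since the controls differ only after stage $j$, we have $\cP_{j+1}(\zeta^+-\zeta^-)=(\theta_+-\theta_-)\cP_{j+1}\cG\bv$. A projection does not increase the norm, and $p_+p_-(\theta_+-\theta_-)^2=-\theta_+\theta_-=\alpha-|\hw|^2$.
\end{proof}

The third lemma replaces matrix inversion at the endpoint $\lambda_1$.

\begin{lemma}[Linear selection]
\label{lem:select}
Let $f(a,v)$ be a quadratic form and let $Y,Z$ be matrices. Consider maximizing $f(a,v)$ over $v$ subject to $Yv=Za$. There is a matrix $T$ such that $v=Ta$ is a maximizer for every $a$ for which a maximizer exists.
\end{lemma}

\begin{proof}
We may assume that a maximizer exists for some $a$. Then $f(0,\cdot)\le0$ on $\cN(Y)$, so the Lagrange conditions are necessary and sufficient for every $a$. They form a linear system with a fixed coefficient matrix and a right side linear in $a$. Its pseudoinverse solution is linear in $a$ and solves the system whenever it is solvable.
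\end{proof}

\subsection{Proofs of Main Results}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:history}]
For $\bv\in\cN_k$ we have $|\cP_k\cG\bv|^2\le|\cP_{k+1}\cG\bv|^2\le\lambda_{k+1}|\bv|^2$, which proves concavity. The feasible set is nonempty and compact, so a maximizer exists.

\medskip\noindent\textbf{Upper bound.}
Run the policy of item 2 against any disturbance in $\cW(h_k)\cap\bbW$. Every resulting history $h_j$ is admissible, because $\cW(h_j)$ contains that disturbance. Lemma~\ref{lem:step} with $\cC=\cW(h_j)\cap\bbW$ and $\lambda=\lambda_{j+1}$ gives
\[
c_{j+1}(\bw)+\lambda_{j+1}\big(\alpha-|\bw|^2\big)\le U_j(h_j)\qquad\text{for all }\bw\in\cW(h_j)\cap\bbW
\]
For $j\le N-2$ we have $\cW(h_{j+1})\subseteq\cW(h_j)$ and $\lambda_{j+2}\le\lambda_{j+1}$. Since $\alpha-|\bw|^2\ge0$, it follows that $U_{j+1}(h_{j+1})\le U_j(h_j)$. For $j=N-1$, evaluating the display at the actual disturbance gives $2V=c_N\le U_{N-1}(h_{N-1})$. Therefore $2V\le U_k(h_k)$.

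\medskip\noindent\textbf{Lower bound.}
Let $\hw$ be a maximizer in \eqref{eq:program}. If $|\hw|^2=\alpha$, every policy has $2V\ge c_k(\hw)=U_k(h_k)$ against $\hw$.

Otherwise, choose $j\ge k$ and a unit vector $\bv\in\cN_j$ with $|\cP_{j+1}\cG\bv|^2=\lambda_{k+1}$. Define $\bw^\pm$ and $p_\pm$ as in Lemma~\ref{lem:two}. They do not depend on the policy, and $\bw^\pm\in\cW(h_k)\cap\bbW$ because $\cN_j\subseteq\cN_k$. Run any policy from $h_k$ against both disturbances. The two runs have the same controls through stage $k$. If they have the same controls through a stage $i<j$, then they have the same outputs through stage $i$, because $\bw^+-\bw^-\in\cN_j$. They therefore have the same control at stage $i+1$. So the controls agree through stage $j$, and Lemma~\ref{lem:two} gives $\E[2V]\ge U_k(h_k)$.

The worst case cost is at least this expectation. The two bounds together prove all three items.
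\end{proof}

The next two proofs split the Lagrangian into past and future. For fixed $\lambda$, define
\begin{align*}
r_k(\bw_{<k})&:=\sum_{i<k}\big(x_i'Qx_i+u_i'Ru_i-\lambda|w_i|^2\big)\\
t_k(x,\bw_{\ge k})&:=\min_{\bu_{\ge k}}\Big[\sum_{i=k}^{N-1}\big(x_i'Qx_i+u_i'Ru_i\big)+x_N'P_fx_N\Big]-\lambda|\bw_{\ge k}|^2
\end{align*}
Here $r_k$ uses the controls in $h_k$, and the trajectory in $t_k$ starts from $x_k=x$. Then
\begin{equation}
c_k(\bw)-\lambda|\bw|^2=r_k(\bw_{<k})+t_k(x_k,\bw_{\ge k})
\label{eq:split}
\end{equation}
The function $t_k$ is a quadratic form that is convex in $x$ and satisfies $t_k(x,0)\ge0$. The control $\kappa_k(\bw)$ is a linear function of $(x_k,\bw_{\ge k})$. Membership in $\cW(h_k)$ restricts only $\bw_{<k}$, and we call the permitted values of $\bw_{<k}$ \emph{consistent pasts}.

\begin{proof}[Proof of Proposition~\ref{prop:riccati}]
\textbf{Backward step.}
Consider the following statement.
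\begin{quote}
$(\mathrm B_k)$: $\Pi_k\succeq0$, and $t_k(x,\cdot)$ is strictly concave with maximum $x'\Pi_kx$.
\end{quote}
It holds trivially for $k=N$. Assume $(\mathrm B_{k+1})$ and put
\[
s_k(x,u,\bw_{\ge k}):=x'Qx+u'Ru-\lambda|w_k|^2+t_{k+1}(Ax+Bu+Gw_k,\bw_{\ge k+1})
\]
so that $t_k=\min_us_k$. Maximizing $s_k$ over $\bw_{\ge k+1}$ leaves
\begin{equation}
x'Qx+u'Ru-\lambda|w_k|^2+|\Pi_{k+1}^{1/2}(Ax+Bu+Gw_k)|^2
\label{eq:reduced}
\end{equation}
By the Schur complement, $s_k$ is strictly concave in $\bw_{\ge k}$ if and only if $\lambda>|G'\Pi_{k+1}G|$.

Suppose this inequality holds. Then $M_k$ is invertible, since its diagonal blocks are positive and negative definite. The function $s_k$ is strictly convex in $u$, so its unique stationary point in $(u,\bw_{\ge k})$ is a saddle point. By \eqref{eq:reduced}, that point has $(u,w_k)=-M_k^{-1}d_kx$ and value $x'\Pi_kx$. Minimizing over $u$ subtracts a positive semidefinite matrix from the Hessian in $\bw_{\ge k}$, so $t_k(x,\cdot)$ is strictly concave. Its maximum is the saddle value, and $x'\Pi_kx\ge t_k(x,0)\ge0$. This proves $(\mathrm B_k)$. It also shows that $\kappa_k=K_kx$ at the maximizer of $t_k(x,\cdot)$.

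\medskip\noindent\textbf{Forward step.}
Consider the following statement.
\begin{quote}
$(\mathrm F_k)$: for every $x_0$ and $h_k$ with $\cW(h_k)\ne\emptyset$, the consistent pasts have affine coordinates $\xi$ in which $r_k=\text{const}-\lambda|\xi|^2$ and $x_k=\hx_k+T\xi$, where $TT'=\Sigma_k$.
\end{quote}
It holds for $k=0$ with no coordinates. Assume $(\mathrm F_k)$ and $\lambda>|\Sigma_k^{1/2}Q\Sigma_k^{1/2}|$. Then $\Delta:=I-T'QT/\lambda\succ0$. Hence $\Theta_k$ exists, $T\Delta^{-1}=\Theta_kT$, and $T\Delta^{-1}T'=S_k$. Completing the square with $\tilde\xi:=\Delta^{1/2}\xi-\Delta^{-1/2}T'Q\hx_k/\lambda$ gives
\[
r_k+x_k'Qx_k=\text{const}-\lambda|\tilde\xi|^2\qquad x_k=\Theta_k\hx_k+T\Delta^{-1/2}\tilde\xi
\]
Put $\eta:=(\tilde\xi,w_k)$, $X:=[AT\Delta^{-1/2}\ \ G]$, and $Y:=[CT\Delta^{-1/2}\ \ H]$. Then
\[
r_{k+1}=\text{const}-\lambda|\eta|^2\qquad x_{k+1}=A\Theta_k\hx_k+Bu_k+X\eta
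\]
and the new measurement imposes $Y\eta=e$, where $e:=y_k-C\Theta_k\hx_k$. The solutions are $\eta=Y^\dagger e+Z\xi^+$, where the columns of $Z$ are an orthonormal basis of $\cN(Y)$. They satisfy $|\eta|^2=|Y^\dagger e|^2+|\xi^+|^2$. Finally,
\[
XY^\dagger=XY'(YY')^\dagger=F_k\qquad (XZ)(XZ)'=X(I-Y^\dagger Y)X'=\Sigma_{k+1}
\]
This proves $(\mathrm F_{k+1})$ with coordinates $\xi^+$.

\medskip\noindent\textbf{Feasibility test.}
Assume $(\mathrm B_{k+1})$ and $(\mathrm F_k)$, and take $x_0=0$ and $h_k=0$. Then $\cW(h_k)=\cN_k$ and $\hx_k=0$. Since $r_k$ is now a strictly concave quadratic form on the consistent pasts, its maximizer is zero. So the coordinates in $(\mathrm F_k)$ are linear and the constant vanishes. For $\bv\in\cN_k$ we obtain
\[
|\cP_{k+1}\cG\bv|^2-\lambda|\bv|^2=-\lambda|\xi|^2+s_k(T\xi,0,\bv_{\ge k})
\]
This form is strictly concave in $\bv_{\ge k+1}$. Maximizing over those variables leaves
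\[
|Q^{1/2}T\xi|^2+|\Pi_{k+1}^{1/2}(AT\xi+Gv_k)|^2-\lambda\big(|\xi|^2+|v_k|^2\big)
\]
Replacing $\Sigma_k^{1/2}$ by $T$ in $\Omega_k$ leaves $\Omega_k\Omega_k'$ unchanged. Therefore
\begin{equation}
\lambda>\gamma_k\quad\Longleftrightarrow\quad\lambda>|\Omega_k|^2
\label{eq:test}
\end{equation}

If the recursions are regular, then $(\mathrm B_k)$ and $(\mathrm F_k)$ hold for all $k$, and \eqref{eq:test} proves sufficiency in item~1. Conversely, let $\lambda>\lambda_1$. Sequences that vanish before stage $k$ lie in $\cN_k$, so $s_k(0,0,\cdot)$ is negative definite. The backward induction therefore continues to $k=0$. Given $(\mathrm F_k)$, relation \eqref{eq:test} yields $\lambda>|\Omega_k|^2\ge|\Sigma_k^{1/2}Q\Sigma_k^{1/2}|$, so the forward induction continues as well. This proves item 1. Item 2 is $(\mathrm B_0)$.

\medskip\noindent\textbf{Control law.}
For $\lambda>\lambda_1$, the function \eqref{eq:split} is strictly concave on $\cW(h_k)$. Maximizing over $\bw_{\ge k}$ leaves the strictly concave function
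\[
\text{const}-\lambda|\xi|^2+(\hx_k+T\xi)'\Pi_k(\hx_k+T\xi)
\]
Hence $T'\Pi_kT\prec\lambda I$, and $I-\Sigma_k\Pi_k/\lambda$ is invertible. At the maximizer we have $\lambda\xi=T'\Pi_kx_k$, so $x_k=(I-\Sigma_k\Pi_k/\lambda)^{-1}\hx_k$. The backward step gives $\kappa_k(\hw)=K_kx_k$, which is \eqref{eq:control}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{Optimization over $\lambda$.}
For $\lambda\ge\lambda_1$, let $\phi(\lambda):=\sup_\bw[c_0(\bw)-\lambda|\bw|^2]$. Let $\nu_i\le\lambda_1$ be the eigenvalues of $\Gamma$, and let $g_i$ be the coordinates of $Dx_0$ in a corresponding orthonormal eigenbasis. By \eqref{eq:c0},
\[
\phi(\lambda)=c_0(0)+\sum_{i:\,g_i\ne0}\frac{g_i^2}{\lambda-\nu_i}
\]
where a zero denominator gives $+\infty$. When $\phi(\lambda)$ is finite, the supremum is attained at $\bz^*(\lambda)$. This formula and Proposition~\ref{prop:riccati} show that $2\alpha L(\lambda)=\phi(\lambda)+\lambda\alpha$ on all of $[\lambda_1,\infty)$. They also show that $L$ is convex, with
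\begin{equation}
\frac{dL}{d\lambda}=\frac12-\frac{|\bz^*(\lambda)|^2}{2\alpha}\qquad\text{for }\lambda>\lambda_1
\label{eq:derivative}
\end{equation}
On $(\lambda_1,\infty)$, the function $|\bz^*(\lambda)|^2$ either vanishes identically or decreases strictly to zero. There are two cases.
\begin{itemize}
\item[(a)] Suppose $Dx_0\in\cR(\lambda_1I-\Gamma)$ and $|\bz^*(\lambda_1)|^2\le\alpha$. Then $L(\lambda_1)$ is finite and \eqref{eq:derivative} is positive, so the unique minimizer is $\lambda^*=\lambda_1$.
\item[(b)] Otherwise $\lim_{\lambda\downarrow\lambda_1}|\bz^*(\lambda)|^2\in(\alpha,\infty]$. The unique minimizer is then the point $\lambda^*>\lambda_1$ with $|\bz^*(\lambda^*)|^2=\alpha$.
\end{itemize}
In both cases $\bz^*:=\bz^*(\lambda^*)$ lies in $\bbW$, and $(\lambda^*-\lambda_1)(\alpha-|\bz^*|^2)=0$. For every $\bw\in\bbW$,
\[
c_0(\bw)+\lambda_1\big(\alpha-|\bw|^2\big)\le c_0(\bw)+\lambda^*\big(\alpha-|\bw|^2\big)\le2\alpha L(\lambda^*)
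\]
with equality throughout at $\bz^*$. Thus $U_0=2\alpha L(\lambda^*)$, and Proposition~\ref{prop:history} gives item 1.

\medskip\noindent\textbf{Policies with a fixed multiplier.}
Let $\lambda\ge\lambda_1$ satisfy $\phi(\lambda)<\infty$. At each stage, take any maximizer $\hw$ of \eqref{eq:split} over $\cW(h_k)$ and apply $u_k=\kappa_k(\hw)$. We claim that along every closed-loop history
\begin{equation}
c_k(\bw)-\lambda|\bw|^2\le\phi(\lambda)\qquad\text{for all }\bw\in\cW(h_k),\quad k=0,\dots,N
\label{eq:invariant}
\end{equation}
For $k=0$ this is the definition of $\phi$. If it holds at stage $k$, then the required maximizer exists, and Lemma~\ref{lem:step} with $\cC=\cW(h_k)$ gives it at stage $k+1$. At $k=N$ we obtain
\begin{equation}
2V\le\phi(\lambda)+\lambda|\bw|^2\qquad\text{for every disturbance }\bw
\label{eq:dissipation}
\end{equation}
Hence $V/\alpha\le L(\lambda)$ on $\bbW$, and every such policy with $\lambda=\lambda^*$ is optimal. Item 2 now follows from item 3 of Proposition~\ref{prop:riccati}.

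\medskip\noindent\textbf{Realization of order $n$.}
Take $\lambda=\lambda^*$. We choose the maximizers so that the policy has the form \eqref{eq:ordern}. By \eqref{eq:split}, \eqref{eq:invariant}, and $t_k(x,0)\ge0$, the function $r_k$ is bounded above on the consistent pasts along every closed-loop history. It therefore has a maximizer. We maintain the property that $\hx_k$ is the state at stage $k$ produced by some such maximizer $\bar\bw$. This holds for $\hx_0=x_0$.

The consistent pasts are the points $\bar\bw+\bv$, where $\bv$ ranges over the subspace of past parts of elements of $\cN_k$. The linear term of $r_k$ vanishes at a maximizer, so
\[
r_k(\bar\bw+\bv)=r_k(\bar\bw)+\rho_k(\bv)\qquad x_k=\hx_k+X_k\bv
\]
The quadratic form $\rho_k$ and the matrix $X_k$ depend only on $\lambda$, the system, and the weights. Maximizing \eqref{eq:split} over $\cW(h_k)$ now amounts to
\[
\max_{\bv,\ \bw_{\ge k}}\ \rho_k(\bv)+t_k(\hx_k+X_k\bv,\bw_{\ge k})
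\]
Lemma~\ref{lem:select} provides a maximizer that is linear in $\hx_k$. Hence $u_k=\hat K_k\hx_k$.

After $y_k$ is received, maximizing $r_{k+1}$ over the consistent pasts amounts to
\[
\max_{\bv,\ w_k}\ \rho_k(\bv)+|Q^{1/2}(\hx_k+X_k\bv)|^2-\lambda|w_k|^2
\quad\text{subject to}\quad C(\hx_k+X_k\bv)+Hw_k=y_k
\]
A maximizer exists because $r_{k+1}$ is bounded above, and Lemma~\ref{lem:select} provides one that is linear in $(\hx_k,y_k)$. Set $\hx_{k+1}:=A(\hx_k+X_k\bv)+Bu_k+Gw_k$ at this maximizer. Then $\hx_{k+1}$ is linear in $(\hx_k,y_k)$ and has the required property. The matrices obtained depend on $x_0$ and $\alpha$ only through $\lambda^*$, which proves item 3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:team}]
Weak duality gives $V^*\le V^{\rm mult}$. Under an affine policy $V$ is quadratic in $w$, so \eqref{eq:slemma} gives $V^{\rm mult}\le V^{\rm aff}$.

\medskip\noindent\textbf{Ordered sensors.}
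Number the controllers so that $\cN(H_1)\supseteq\dots\supseteq\cN(H_s)$. We write \eqref{eq:team} as a problem \eqref{eq:sidar} with $s+1$ stages. Stage 0 adds $Gw$ to the state and stores $w$ in extra state variables. Stage $i\ge1$ adds $B_iu^i$, and the output preceding it is $H_iw$, padded with zeros if necessary. Take $Q=0$, $R=1$, and $P_f=\operatorname{diag}(I,0)$. Later disturbances have no effect. The stage 0 control has no effect on the state and may be set to zero.

By the ordering, $H_1w,\dots,H_{i-1}w$ are linear functions of $H_iw$. The two problems therefore admit the same maps from $w$ to the controls. The optimal controller \eqref{eq:ordern} makes each $u^i$ affine in $H_iw$, so $V^{\rm aff}=V^*$.

\medskip\noindent\textbf{Data for incomparable sensors.}
Suppose $\cN(H_1)$ and $\cN(H_2)$ are incomparable. Choose $a_1\in\cN(H_2)\setminus\cN(H_1)$ and $a_2\in\cN(H_1)\setminus\cN(H_2)$. These vectors span a plane. Let the rows of $O\in\bbR^{2\times q}$ be an orthonormal basis of that plane, with the first row along $a_1$, and write $\omega:=Ow$. After scaling, $Oa_1=(1,0)$ and $Oa_2=(-\beta,1)$ for some $\beta\in\bbR$. For $w$ in the plane,
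\[
H_1w=(\omega_1+\beta\omega_2)H_1a_1\qquad H_2w=\omega_2H_2a_2
\]
with $H_ia_i\ne0$. Put $c:=1+2|\beta|$, and fix $\epsilon\in(0,1)$ so small that
\begin{equation}
1-\epsilon-2\epsilon c>|\beta|/\sqrt{1+\beta^2}
\label{eq:eps}
\end{equation}
Define the following affine functions of $\omega$:
\[
\theta_2:=\omega_2-1+\epsilon\qquad\theta_1:=\omega_1+\beta\theta_2\qquad g_1:=\theta_2-\epsilon\theta_1\qquad g_2:=\theta_2-2\epsilon\theta_1
\]
On the plane, $H_iw$ and $\theta_i$ are affine functions of each other. On the unit disc, $|\theta_1|\le c$.

Write $g_i(\omega)=b_i'\omega+e_i$. Take $\alpha=1$, $x_0=(0,0,1)$, $Gw=(Ow,0)$, $B_i=(b_i,e_i)$ for $i=1,2$, and $B_i=0$ for $i>2$. Then
\begin{equation}
2V=1+|\omega|^2+2\big(u^1g_1(\omega)+u^2g_2(\omega)\big)+|B_1u^1+B_2u^2|^2+\sum_i|u^i|^2
\label{eq:teamcost}
\end{equation}

\medskip\noindent\textbf{The bound $V^{\rm mult}\ge1$.}
Let $\chi_1,\chi_2$ be random signs with mean zero and $\E\chi_1\chi_2=1/\sqrt2$. Then $\E[\chi_2\mid\chi_1]=\chi_1/\sqrt2$, and likewise with the indices exchanged. Let $w$ be the point of the plane with $\theta_1=\sigma\chi_1$ and $\theta_2=\sqrt2\,\epsilon\sigma\chi_2$. This gives
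\begin{equation}
\E[g_1\mid\theta_1]=0\qquad\E[g_2\mid\theta_2]=0
\label{eq:conditional}
\end{equation}
The quantity $\E|w|^2=\E|\omega|^2$ equals $(1-\epsilon)^2$ plus a positive multiple of $\sigma^2$. Choose $\sigma>0$ so that it equals 1. Under any policy, $u^i$ is a function of $\theta_i$ on these four points, so $\E[u^ig_i]=0$ for $i=1,2$. By \eqref{eq:teamcost}, $\E[2V+\lambda(1-|w|^2)]\ge2$ for every policy and every $\lambda$. Hence $V^{\rm mult}\ge1$.

\medskip\noindent\textbf{No distribution on the circle satisfies \eqref{eq:conditional}.}
Suppose a Borel probability measure on $\{|\omega|=1\}$ does. The second condition gives $\theta_2=2\epsilon\,\E[\theta_1\mid\theta_2]$, so $|\theta_2|\le2\epsilon c$ almost surely. The measure is therefore concentrated on the arc $\omega_2\ge1-\epsilon-2\epsilon c$. Along this arc, \eqref{eq:eps} gives
\[
\frac{d\theta_1}{d\omega_1}=1-\beta\,\frac{\omega_1}{\omega_2}>0
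\]
Thus $\theta_1$ determines $\omega$, and the first condition forces $g_1=0$ almost surely. Then $\theta_1=\theta_2/\epsilon$ is determined by $\theta_2$, and the second condition forces $g_2=0$ almost surely. It follows that $\theta_1=\theta_2=0$, that is, $\omega=(0,1-\epsilon)$. This point is not on the circle, a contradiction.

\medskip\noindent\textbf{The bound $V^*<1$.}
The functions $f_1(\theta_1)g_1+f_2(\theta_2)g_2$, with $f_1,f_2:\bbR\to\bbR$ continuous, form a linear subspace of the continuous functions on the circle. Suppose it misses the open convex cone of strictly negative functions. The Hahn--Banach theorem then gives a nonzero positive linear functional that vanishes on the subspace. By the Riesz representation theorem, after normalization this is a probability measure satisfying \eqref{eq:conditional}, which is impossible. So there are $f_1,f_2$ for which the function is strictly negative on the circle.

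For $i=1,2$, let $\vartheta_i$ be an affine function of $H_iw$ that equals $\theta_i$ on the plane. Use the policy $u^i=\delta f_i(\vartheta_i)$, with all other controls zero. By \eqref{eq:teamcost}, there is a constant $c'$ such that, for $|w|\le1$,
\[
2V\le1+|Ow|^2+2\delta\Phi(w)+c'\delta^2\qquad\text{where}\quad\Phi(w):=\sum_{i=1}^2f_i(\vartheta_i)\,g_i(Ow)
\]
The points of the unit ball with $|Ow|=1$ form the unit circle of the plane, and $\Phi<0$ there. By continuity and compactness, there is $\tau>0$ such that $\Phi\le-\tau$ whenever $|w|\le1$ and $|Ow|^2\ge1-\tau$. On that set, $2V\le2-2\delta\tau+c'\delta^2$. On the rest of the ball, $2V\le2-\tau+2\delta\max_{|w|\le1}|\Phi|+c'\delta^2$. Both bounds are less than 2 for small $\delta>0$. Hence $V^*<1\le V^{\rm mult}$.
\end{proof}

\end{document}
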